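# Stochastic Singular Systems of Arbitrary Index: Local Solvability in the Nonlinear Case and Global Well-Posedness in the Linear Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops an existence and uniqueness theory for singular Itô systems without index or constant-rank assumptions. The coefficients are polynomial, or more generally definable in $\mathbb R_{\mathrm{an},\exp}$, and the control is smooth in the Itô sense. We prove that such a system splits into finitely many normal stochastic differential equations, and that every weak solution obeys one of them near each time of an open dense set. This settles local existence and pathwise uniqueness, apart from a nowhere dense set of initial control derivatives and a nowhere dense part of the consistent initial data. It also gives quantifier elimination for local statements about smooth Itô processes. In addition, a polynomial system is shown to be locally solvable from some initial value exactly when repeated use of Itô's formula never gives a contradiction over the reals. For rational coefficients this is decidable, whereas solvability from an arbitrary prescribed initial value is not. For linear systems with constant coefficients, we obtain global necessary and sufficient conditions for every order of differentiability of the control, and a stochastic Weierstrass form.

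**Keywords.** Singular system, stochastic differential-algebraic equation, higher index, well-posedness, elimination, Weierstrass form.

**AMS subject classification.** 60H10, 34A09, 93E03, 14P10

## 1 Introduction

Singular systems, which go back to Rosenbrock [17], describe dynamics subject to algebraic constraints. They arise in circuits, mechanics and economics. The deterministic linear system $E\dot x=Ax+Bu$ is understood through the Weierstrass and Kronecker forms [3, 5]. Its state depends in general on derivatives of the control, and the index counts how many. Nonlinear deterministic systems are treated by the geometric reduction of Reich [15] and Rabier and Rheinboldt [14], and polynomial ones by the elimination theories of Seidenberg [18] and Singer [20].

We consider the stochastic system

$$E\,dx=f_0(x,u)\,dt+\sum_{i=1}^d f_i(x,u)\,dW^i,\tag{1.1}$$

where $E\in\mathbb R^{l\times n}$ has rank $m$ and $u$ takes values in $\mathbb R^r$. The system is called normal if $E$ is invertible. Noise changes the solvability of a singular system in both directions.

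**Example 1.1.** The system

$$dx_1=x_2\,dt+x_3\,dW,\qquad 0=(x_1-u)\,dt$$

has exactly one solution whenever $u$ is an Itô process: $x_1=u$, and $x_2,x_3$ are the drift and diffusion coefficients of $u$. Without the noise, $x_3$ is undetermined. If instead the variable $x_3$ is deleted, the pencil is regular, but there is no solution for $u=W$.

For linear systems, Alabert and Ferrante [1] treated additive noise by generalized processes. Li, Nie and Wu [10] asked when a system with multiplicative noise has a unique solution for every square integrable control, and answered this under restrictions on the coefficients. Li, Wang and Wu [11] removed the restrictions, allowed jumps, and described all feasible control-state pairs. Their well-posedness criteria concern systems in which no derivative of the control occurs, so they exclude Example 1.1.

For nonlinear systems, the existence theorems of Winkler [22] and of Serea, Tambue and Tsafack [19] assume index one. For higher index, Suthar and Raha [21] gave a necessary tangency condition and a separate sufficient condition. We know of no general criterion for the solvability of (1.1). The contributions of this paper, and the difficulties involved, are the following.

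- **Reduction and well-posedness.** For definable coefficients and smooth controls, we reduce (1.1) to finitely many normal stochastic differential equations (SDEs), which involve Itô derivatives of $u$ of order at most $m$ (Theorem 3.1). Outside an exceptional set of initial data, this tells whether there is no local solution, exactly one, or several (Theorem 3.2). Imposing tangency repeatedly is the idea of [14, 15]. Here, however, ranks may vary and the algebraic variables are only measurable. Moreover, an Itô process can spend positive time on a submanifold while its drift is transversal to it (Example 6.3), so hidden constraints need not hold almost everywhere. We use cell decomposition in space and a category argument in time.

- **Elimination.** The smooth controls for which the system is solvable on some time interval are described by one definable condition on finitely many Itô derivatives (Theorem 4.1). This leads to a Tarski–Seidenberg theorem for local statements about smooth Itô processes (Theorem 4.2). For polynomial systems, Itô's formula detects every obstruction to local solvability with a free initial value (Theorem 4.3). These are stochastic counterparts of [18, 20]; related algebraic theories of fields with noncommuting operators are found in [9, 13]. No algorithm can dispose of the exceptional initial data (Proposition 4.1).

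- **Linear systems.** With constant coefficients there is no exceptional set, and the results hold on all of $[0,T]$. For every $k$ we characterize solvability for all $k$ times Itô differentiable controls (Theorem 5.1). The case $k=0$ is the Brownian case of the criterion in [11]. We also find the stochastic counterparts of a regular pencil and of its Weierstrass form (Theorem 5.2).

Section 2 collects the tools. Section 3 proves the reduction and well-posedness theorems, and Section 4 the elimination theorems. Section 5 treats linear systems, Section 6 contains examples, and Section 7 concludes.

## 2 Notations and preliminaries

A *basis* is a filtered probability space that satisfies the usual conditions and carries a Brownian motion $W=(W^1,\dots,W^d)$, $d\ge1$. Its filtration may be larger than that of $W$. We put $W^0(t)=t$. All intervals have positive length.

An *Itô process* has the form $y=y(0)+\sum_{i=0}^d\int_0^\cdot p_i\,dW^i$. Here the $p_i$ are progressive, and $|p_0|+\sum_{i\ge1}|p_i|^2$ is a.s. locally integrable. We write $D_iy=p_i$. For a word $w=i_1\cdots i_k$ in the letters $0,\dots,d$, let $|w|=k$ and $D_w=D_{i_1}\cdots D_{i_k}$.

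A process $u$ is *smooth* if every $D_wu$ has a version that is an Itô process; these versions are always used. Its *jet* $J^ku=(D_wu)_{|w|\le k}$ takes values in a Euclidean space $\mathbb J^k$. We set $\mathbb J^{-1}=\{0\}$.

Define $\mathcal I_\emptyset=1$ and $\mathcal I_{wi}=\int_0^\cdot\mathcal I_w\,dW^i$. Then $D_v\mathcal I_w(0)=\delta_{vw}$. Hence every point of $\mathbb J^k$ is the initial jet of a smooth control.

**Lemma 2.1.** *Let $\zeta,y$ be Itô processes and let $\varphi$ be smooth on an open set $O$. Almost surely, on every interval on which $\zeta\in O$ and $y=\varphi(\zeta)$, we have for a.e. $t$*

$$D_iy=\varphi'(\zeta)D_i\zeta+\frac12\delta_{i0}\sum_{a=1}^d\varphi''(\zeta)(D_a\zeta,D_a\zeta),\qquad 0\le i\le d.\tag{2.1}$$

**Proof.** Let $Y$ be an Itô process and let $s<t$ be rational. On the event that $Y=0$ on $[s,t]$, the sums approximating its quadratic variation there vanish. So $D_iY=0$ a.e. on $[s,t]$ for $i\ge1$. A continuous local martingale is constant on intervals where its bracket is constant [16, Chapter IV, Proposition 1.13], so $D_0Y=0$ there as well.

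Now choose $\varphi_N\in C_c^\infty$ that agree with $\varphi$ on open sets increasing to $O$. Apply the above to the countably many processes $y-\varphi_N(\zeta)$, and use Itô's formula. $\square$

**Lemma 2.2.** *Let $C_1,\dots,C_N$ be locally closed sets. If a continuous path lies in their union at a dense set of times of an interval, then it stays in one $C_a$ during some subinterval.*

**Proof.** The closures of the $N$ time sets cover the interval, so one of these sets is dense in an open subinterval. There the path lies in $\overline{C_a}$ and meets $C_a$, which is open in $\overline{C_a}$. $\square$

*Definable* means definable in $\mathbb R_{\mathrm{an},\exp}$. This class contains all semialgebraic sets, the exponential function, and the restrictions of analytic functions to compact boxes. It is closed under Boolean operations, projections, closures and differentiation. The reader may read "semialgebraic" throughout.

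*Cells* are defined inductively, starting from $\mathbb R^0$. A cell in $\mathbb R^{N+1}$ is either the graph of an analytic definable function on a cell $C\subset\mathbb R^N$, or a band $\{(c,s):c\in C,\ \alpha(c)<s<\beta(c)\}$. In a band, $\alpha<\beta$ are analytic definable functions or $\pm\infty$, and the new coordinate is called *free*.

A cell is a locally closed analytic manifold, and its free coordinates map it diffeomorphically onto an open set. A coordinate fails to be free exactly when it is, on the cell, a function of the preceding coordinates.

**Theorem 2.1** ([7]; for the semialgebraic case see [4, Chapter 9] and [2, Chapters 5 and 11]). *Every definable set in $\mathbb R^N$ is a finite disjoint union of cells whose projections to the first $N'$ coordinates are, for each $N'$, pairwise equal or disjoint. For a semialgebraic set the cells can be taken semialgebraic. If it is defined over $\mathbb Q$, the cells can be computed, as can every set obtained from it by a first-order formula over $\mathbb Q$.*

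**Lemma 2.3.** *Let $C\subset\mathbb R^p\times\mathbb R^m$ be a cell with points $(j,y)$. Let $U$ be its projection to $\mathbb R^p$, and let $I$ index the free coordinates of $y$.*

*(a) There are an open definable set $O\subset\mathbb R^p\times\mathbb R^I$ and a smooth definable map $\varphi:O\to\mathbb R^m$ such that $\varphi_I(j,\xi)=\xi$ and*

$$C=\{(j,\varphi(j,\xi)):j\in U,\ (j,\xi)\in O\}.$$

*(b) Let a cell $\tilde C\subset\mathbb R^p\times\mathbb R^m\times\mathbb R^e$ project onto $C$. There is a smooth $\psi:O\to\mathbb R^e$ with $(j,\varphi(j,\xi),\psi(j,\xi))\in\tilde C$ whenever $j\in U$. It can be chosen to pass through any given point of $\tilde C$.*

**Proof.** For (a), express $y$ through the free coordinates of $C$, and let $O$ and $\varphi$ be independent of the other coordinates of $j$.

For (b), choose the components of $\psi$ successively as functions on $C$. On a graph there is no choice. In a band take $c\alpha+(1-c)\beta$, $\alpha+c$, $\beta-c$ or $c$, according to which ends are finite, with the constant $c$ fixed by the given point. Then extend to $O$ as in (a). $\square$

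## 3 The well-posedness of nonlinear singular SDE

As usual, $E\,dx$ means $d(Ex)$. Constant changes of coordinates turn $E$ into $\operatorname{diag}(I_m,0)$ and $x$ into $(y,z)\in\mathbb R^m\times\mathbb R^{n-m}$. By Lemma 2.1, a row of (1.1) with zero left-hand side says that its $d+1$ coefficients vanish. It therefore suffices to study

$$dy=\sum_{i=0}^d f_i(y,z,u)\,dW^i,\qquad (y,z,u)\in\Sigma.\tag{3.1}$$

We use the following assumptions, the second only for statements about algorithms.

- (H1) The maps $f_i$ are smooth and definable, and $\Sigma$ is definable.
- (H2) The $f_i$ are polynomials over $\mathbb Q$, and $\Sigma$ is semialgebraic over $\mathbb Q$.

Time can be included in $y$. State-dependent leading matrices and equations of higher order also take the form (3.1), once the Itô derivatives that occur are named as new unknowns.

**Definition 3.1.** Let $y$ be an Itô process and let $z$ be progressive. A path of $(y,z)$ *satisfies* (3.1) on an interval if $(y,z,u)\in\Sigma$ and $D_iy=f_i(y,z,u)$, $0\le i\le d$, for a.e. $t$ in it. The pair is a *local solution* if this holds a.s. on $[0,\tau]$ for a stopping time $\tau>0$. It is *strong* if it is adapted to the augmented filtration of $W$ and $J^mu$.

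Unless called strong, solutions are weak: they may live on any basis.

### 3.1 Reduction to normal systems

**Definition 3.2.** A *branch* consists of the following definable data:

- a nonempty locally closed set $U\subset\mathbb J^m$ and an index set $I\subset\{1,\dots,m\}$;
- an open set $O\subset\mathbb J^m\times\mathbb R^I$ whose projection contains $U$;
- a smooth map $\varphi:O\to\mathbb R^m$ with $\varphi_I(j,\xi)=\xi$;
- nonempty sets $Z(j,\xi)\subset\mathbb R^{n-m}$, for $(j,\xi)\in\Gamma:=O\cap(U\times\mathbb R^I)$.

We require two further properties. First, each point of each $Z(j,\xi)$ lies on a *smooth selection*, that is, a smooth map $\psi$ on $O$ with $\psi\in Z$ on $\Gamma$. Second, $Z$ is a singleton either everywhere or nowhere on $\Gamma$. In the former case the branch is *determined*.

The *carrier* of the branch is the locally closed set $\{(j,\varphi(j,\xi)):(j,\xi)\in\Gamma\}$. A path of $(y,z)$ *follows* the branch on an interval if $(J^mu,y)$ stays in the carrier and $\xi=y_I$ satisfies, for a.e. $t$,

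$$D_i\xi=f_{i,I}\big(\varphi(J^mu,\xi),z,u\big)\quad(0\le i\le d),\qquad z\in Z(J^mu,\xi).\tag{3.2}$$

Thus (3.2) is a normal SDE in which $z$ is an ordinary control. It contains no hidden constraint, as the next construction shows.

Fix a smooth control $u$, a smooth selection $\psi$, a point $\xi_0$ and a compact set $K\subset O$. Take $\chi\in C_c^\infty(O)$ with $\chi=1$ on $K$, and a smooth function $\rho:[0,\infty)\to[0,1]$. Put $b_i(j,\xi)=\chi f_{i,I}(\varphi,\psi,j_\emptyset)$, and define

$$d\xi=\rho(t)\sum_{i=0}^d b_i(J^mu,\xi)\,dW^i,\quad \xi(0)=\xi_0,\qquad (y,z)=(\chi\varphi,\chi\psi)(J^mu,\xi).\tag{3.3}$$

**Lemma 3.1.** *The pair $(y,z)$ in (3.3) is smooth and strong. Almost surely it follows the branch on every interval on which $\rho=1$, $J^mu\in U$ and $(J^mu,\xi)\in K$.*

**Proof.** The coefficients are bounded and Lipschitz in $\xi$, so (3.3) has a unique strong solution. By Itô's formula and induction, each $D_w\xi$ is a smooth function of $t$, $\xi$ and a jet of $u$. Hence $\xi,y,z$ are smooth. On the stated intervals $y_I=\xi$, and Lemma 2.1 gives (3.2). $\square$

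**Theorem 3.1.** *Under (H1) there is a finite, possibly empty, family of branches with the following property. For every basis, every smooth control $u$, every Itô process $y$ and every progressive process $z$, almost surely:*

1. *On an interval during which $(J^mu,y)$ stays in the carrier of a branch, $(y,z)$ satisfies (3.1) if and only if it follows that branch.*
2. *Every interval on which $(y,z)$ satisfies (3.1) contains an interval on which it follows one of the branches.*

*Under (H2) the family can be computed.*

**Proof.** *Step 1: tangency.* Let $k\ge0$, and let $C\subset\mathbb J^{k-1}\times\mathbb R^m$ be a cell, with $I,\varphi$ as in Lemma 2.3. For $j\in\mathbb J^k$, let $j^-\in\mathbb J^{k-1}$ be its truncation. Given $(j,y,z)$ with $(j^-,y)\in C$, write $f_i=f_i(y,z,j_\emptyset)$ and

$$\zeta=(j^-,y_I),\qquad q_i=\big((j_{iw})_{|w|\le k-1},\,f_{i,I}\big).$$

Let $T(C)\subset\mathbb J^k\times\mathbb R^n$ consist of the points with $(j^-,y)\in C$, $(y,z,j_\emptyset)\in\Sigma$ and

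$$f_i=\varphi'(\zeta)q_i+\frac12\delta_{i0}\sum_{a=1}^d\varphi''(\zeta)(q_a,q_a),\qquad0\le i\le d.\tag{3.4}$$

This set is definable.

Consider an interval during which $(J^{k-1}u,y)\in C$. There $y=\varphi(J^{k-1}u,y_I)$. If $D_iy_I=f_{i,I}$ a.e. for all $i$, then Lemma 2.1 shows that $D_iy$ is the right-hand side of (3.4). Consequently, almost surely, on every such interval

$$\text{(3.1) holds}\iff (J^ku,y,z)\in T(C)\ \text{ and }\ D_iy_I=f_{i,I}\ \text{ for all } i,\ \text{a.e.}\tag{3.5}$$

*Step 2: a finite tree of cells.* The root, at level $0$, is $\mathbb J^{-1}\times\mathbb R^m$. Given a cell $C$ at level $k$, decompose $T(C)$ by Theorem 2.1, with the coordinates in the order $(j,y,z)$. The distinct projections of its cells to $\mathbb J^k\times\mathbb R^m$ are the *children* of $C$.

Let $C'$ be a child, and let $I'$ index its free $y$-coordinates. A coordinate outside $I$ is a function of the preceding ones on $C$, and therefore also on $C'$. Thus $I'\subset I$. If $I'=I$, call $C'$ *terminal*. Otherwise place $C'$ at level $k+1$ and repeat.

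A cell at level $k$ has at most $m-k$ free $y$-coordinates. So no level exceeds $m$, and the tree is finite.

*Step 3: the branches.* Let $C'$ be a terminal child of $C$. Take $U,I,O,\varphi$ from Lemma 2.3(a) applied to $C'$. Let $Z(j,\xi)$ be the fibre of $T(C)$ over $(j,\varphi(j,\xi))$. We regard these data as defined over $\mathbb J^m$, independently of the jet coordinates of order above $k$.

The part of $T(C)$ over $C'$ is a nonempty finite union of cells, each projecting onto $C'$. Lemma 2.3(b) provides the smooth selections. If there is just one such cell and it has no free $z$-coordinate, every fibre is a singleton. Otherwise no fibre is. We have thus obtained a branch with carrier $C'$. Since $C$ and $C'$ have the same index set $I$, assertion 1 is (3.5).

*Step 4: every solution meets a branch.* Suppose that (3.1) holds on an interval during which $(J^{k-1}u,y)$ lies in a cell $C$ at level $k$. For the root the latter condition is void. By (3.5), the continuous path $(J^ku,y)$ lies in the union of the children of $C$ for a.e. $t$. By Lemma 2.2, it stays in one child during a subinterval.

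If that child is terminal, assertion 1 applies. If not, repeat the argument at level $k+1$. As the tree is finite, this proves assertion 2.

Under (H2), each step uses only cell decomposition and first-order definitions, including those of $\varphi'$ and $\varphi''$. It is therefore effective by Theorem 2.1. $\square$

**Remark 3.1.** The order $m=\operatorname{rank}E$ cannot be lowered. For $d=1$, take $dy_a=y_{a+1}\,dt+z_a\,dW$ for $a<m$, $dy_m=z_0\,dt+z_m\,dW$, and $y_1=u$. Then $z_0=D_0^mu$.

### 3.2 The initial value problem

**Theorem 3.2.** *Assume (H1). There are a closed nowhere dense definable set $\mathcal N\subset\mathbb J^m$ and a definable partition*

$$(\mathbb J^m\setminus\mathcal N)\times\mathbb R^m=\mathcal S_0\cup\mathcal S_1\cup\mathcal S_2\cup\mathcal X,$$

*with $\mathcal X$ closed and nowhere dense in $\mathcal S:=\mathcal S_1\cup\mathcal S_2\cup\mathcal X$, such that the following holds. Let $u$ be a smooth control on any basis, with deterministic initial jet $j=J^mu(0)$, and prescribe $y(0)=\eta\in\mathbb R^m$.*

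1. *If $(j,\eta)\in\mathcal S_0$, there is no local solution.*
2. *If $(j,\eta)\in\mathcal S_1$, there is a smooth strong local solution. Any two local solutions agree on their common interval (a.e. in the case of $z$) until $J^mu$ reaches $\mathcal N$ or $(J^mu,y)$ reaches $\mathcal X$.*
3. *If $(j,\eta)\in\mathcal S_2$, there are two smooth strong local solutions that differ at all small times.*

*Under (H2) all five sets can be computed.*

**Proof.** Let $U_a$ and $C_a$ be the sets $U$ and the carriers of the branches of Theorem 3.1. In any topological space, the boundary of a locally closed set is nowhere dense. Hence $\mathcal N=\bigcup_a\partial U_a$ is closed and nowhere dense.

Let $\mathcal S$ be the part of $\bigcup_a\overline{C_a}$ over $\mathbb J^m\setminus\mathcal N$, and let $\mathcal S_0$ be its complement there. Let $\mathcal X$ be the union of the boundaries, relative to $\mathcal S$, of the sets $C_a\cap\mathcal S$. Then $\mathcal X$ is closed and nowhere dense in $\mathcal S$. The sets $C_a$ cover $\mathcal S\setminus\mathcal X$, and each meets it in a relatively open and closed subset. Let $\mathcal S_1$ consist of the points of $\mathcal S\setminus\mathcal X$ in the carrier of a determined branch, and $\mathcal S_2$ of the remaining ones.

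By Theorem 3.1(2) and continuity, every local solution has $(J^mu,y)\in\bigcup_a\overline{C_a}$ on $[0,\tau]$. This proves assertion 1.

Now let $(j,\eta)\in C_a\cap(\mathcal S\setminus\mathcal X)$. Then $j$ is interior to $U_a$. Use (3.3) with $\rho=1$, $\xi_0=\eta_I$, and $K$ a neighbourhood of $(j,\eta_I)$. By Lemma 3.1 and Theorem 3.1(1), every smooth selection $\psi$ gives a smooth strong local solution with $z(0)=\psi(j,\eta_I)$. If the branch is not determined, two selections with different values at $(j,\eta_I)$ prove assertion 3.

Finally, take any local solution from $(j,\eta)$. Until the time in assertion 2, the path $(J^mu,y)$ lies in $\mathcal S\setminus\mathcal X$. By connectedness it stays in $C_a$, so the solution follows that branch. If the branch is determined, then $z=\psi(J^mu,\xi)$ a.e., and (3.2) is an SDE with locally Lipschitz coefficients. Localization and Gronwall's inequality give uniqueness.

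All five sets have first-order definitions in terms of the branches, so they are computable under (H2). $\square$

**Remark 3.2.** The consistent data usually form a set of lower dimension. It is therefore important that $\mathcal X$ is small relative to $\mathcal S$, and not merely in the ambient space.

**Remark 3.3.** In optimal control one needs all control-state pairs, with merely measurable controls. To obtain them, include $u$ in $z$. Then $r=0$ and $\mathcal N=\emptyset$. The proof shows that from each initial value in $\mathcal S\setminus\mathcal X$, and until $\mathcal X$ is reached, these pairs are exactly the trajectories of one normal control system (3.2). This is a local nonlinear version of the reductions in [10, 11].

## 4 Elimination and solvability

In this section neither the initial time nor the initial value is prescribed.

### 4.1 The case of definable coefficients

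A *window* is a set $A\times\Delta$, where $A$ is an event of positive probability and $\Delta\subset(0,\infty)$ is a deterministic open interval. Theorem 2.1, Lemma 2.2 and the countability of rational intervals give the following fact.

(W) If on a window a continuous process takes values in a finite union of definable sets, then on some subwindow it stays in one of them.

Let $\mathcal U=\bigcup_aU_a\subset\mathbb J^m$, the union being over the branches of Theorem 3.1.

**Theorem 4.1.** *Assume (H1). For a smooth control $u$ and a given window, the following are equivalent.*

*(a) Some pair $(y,z)$ satisfies (3.1) on a subwindow.*

*(b) Some smooth strong pair satisfies (3.1) on a subwindow.*

*(c) $J^mu\in\mathcal U$ on a subwindow.*

**Proof.** Clearly (b) implies (a), and (a) implies (c) by Theorem 3.1(2).

Assume (c). By (W), we have $J^mu\in U$ on a subwindow $A\times\Delta$ for a single branch. Fix $t_0\in\Delta$. The set $O$ is open and its projection contains $U$. After shrinking $A$, there are therefore a rational point $\xi_0$ and a compact set $K\subset O$ with $(J^mu(t_0),\xi_0)\in\operatorname{int}K$ on $A$.

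Use (3.3) with $\rho=0$ before $t_0-\varepsilon$ and $\rho=1$ after $t_0$. As $\varepsilon\to0$, $\xi(t_0)\to\xi_0$ in probability. For small $\varepsilon$, continuity then gives a subwindow to the right of $t_0$ on which $(J^mu,\xi)\in K$. Lemma 3.1 and Theorem 3.1(1) yield (b). $\square$

This projection theorem can be iterated. An *elementary formula* has the form $J^k(x_1,\dots,x_q)\in S$, with $S$ definable. *Formulas* are built from elementary ones by $\wedge$, $\neg$ and $\exists$, with variables ranging over smooth real processes. We interpret them locally, by the usual rules of forcing. On a given window:

- an elementary formula is *valid* if every subwindow contains a window on which the inclusion holds everywhere;
- $\Phi\wedge\Psi$ is valid if both $\Phi$ and $\Psi$ are valid;
- $\neg\Phi$ is valid if $\Phi$ is valid on no subwindow;
- $\exists x\,\Phi$ is valid if every subwindow contains a window on which $\Phi$ is valid for some smooth $x$.

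**Theorem 4.2.** *For every formula there is an elementary formula in the same free variables that is valid on exactly the same windows, for every basis and all values of these variables. If the sets in the formula are semialgebraic over $\mathbb Q$, the elementary formula can be computed. In particular, validity of such a formula without free variables is decidable and independent of the basis.*

**Proof.** We use induction on the formula. Conjunction corresponds to intersection. By (W), negation corresponds to complement.

It remains to treat $\exists x\,[J^k(x,u)\in S]$, where we may assume $k\ge1$. Introduce unknowns $y=(x_w)_{|w|<k}$ and $z=(x_w)_{|w|=k}$. Impose $D_ix_w=x_{iw}$ for $|w|<k$, together with the constraint given by $S$. This is a system (3.1) with control $J^ku$.

If a smooth $x$ satisfies the inclusion on a window, its jet solves this system there. Conversely, if a smooth pair solves the system on a window, Lemma 2.1 gives $x_w=D_wx_\emptyset$ there, after removal of a null event. By Theorem 4.1, the formula is equivalent to $J^m(J^ku)\in\mathcal U$, which is elementary. $\square$

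### 4.2 The case of polynomial coefficients

Let the $f_i$ be real polynomials and let $\Sigma=\{g=0\}$ for a polynomial map $g$. We include $u$ in $z$, so the question is whether any control-state pair exists.

Let $\mathcal R$ be the real polynomial ring in the components of vectors $X_w\in\mathbb R^n$, one for each word $w$. Let $Y_w$ denote the first $m$ components of $X_w$. Itô's formula acts on $\mathcal R$ by

$$\mathcal D_iH=\sum_w\frac{\partial H}{\partial X_w}X_{iw}+\frac12\delta_{i0}\sum_{a=1}^d\sum_{v,w}\frac{\partial^2H}{\partial X_v\partial X_w}(X_{av},X_{aw}).$$

Let $F$ be the list of the polynomials $g(X_\emptyset)$ and $Y_i-f_i(X_\emptyset)$, $0\le i\le d$.

**Theorem 4.3.** *For such a system and a polynomial $G$ on $\mathbb R^n$, the following are equivalent.*

*(a) On some basis there is a local solution $x=(y,z)$ with $G(x)\ne0$ a.e. on $[0,\tau]$.*

*(b) On every basis there is a smooth strong local solution with $G(x(0))\ne0$.*

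*(c) For every $k$, the equations $\mathcal D_wF=0$, $|w|\le k$, have a real solution with $G(X_\emptyset)\ne0$.*

*If all coefficients are rational, these conditions are decidable.*

For $G=1$ this is a solvability criterion. In general, it says that each polynomial constraint $G(x)=0$ obeyed by all smooth solutions follows, over the reals, from finitely many applications of Itô's formula.

**Proof.** Apply Theorem 3.1 and Lemma 3.1 with the constraint set $\{g=0,\ G\ne0\}$ and $r=0$. Both (a) and (b) hold exactly when there is at least one branch, and this is decidable for rational coefficients. By Lemma 2.1, the initial jet of a smooth solution satisfies all the equations in (c). It remains to derive (b) from (c).

*Step 1: an invariant ideal.* Take one real solution for each $k$ and pass to a nonprincipal ultrapower $\mathbb K$ of $\mathbb R$, which is an ordered field. We obtain an algebra homomorphism $\epsilon:\mathcal R\to\mathbb K$ with $\epsilon(G)\ne0$ and $\epsilon(\mathcal D_wF)=0$ for all $w$.

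The Stratonovich operators

$$\partial_0=\mathcal D_0-\frac12\sum_{i\ge1}\mathcal D_i^2,\qquad\partial_i=\mathcal D_i\quad(i\ge1)$$

are derivations, and they generate the same algebra of operators as the $\mathcal D_i$. Hence

$$\mathfrak p=\{H\in\mathcal R:\epsilon(\partial_wH)=0\text{ for all }w\}$$

is an ideal that is stable under the $\mathcal D_i$, contains $F$, and does not contain $G$.

*Step 2: $\mathfrak p$ is prime and real.* We use the standard leading-word argument for shuffle products. For $H\notin\mathfrak p$, take the lexicographically last among the shortest words $w$ with $\epsilon(\partial_wH)\ne0$. Call it the leading word of $H$, and denote that nonzero value by $c(H)$.

Let $H_1,H_2$ have leading words $v_1,v_2$. Leibniz's rule gives

$$\partial_w(H_1H_2)=\sum_S(\partial_{w|S}H_1)(\partial_{w|S^c}H_2),$$

where $S$ runs over the sets of positions in $w$. If $|w|<|v_1|+|v_2|$, every term is killed by $\epsilon$. If $|w|=|v_1|+|v_2|$, a surviving term has $|S|=|v_1|$, $w|S\le v_1$ and $w|S^c\le v_2$. Replacing these two subwords by $v_1,v_2$ strictly increases $w$, unless they already equal $v_1,v_2$.

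It follows that the leading word of $H_1H_2$ is the last shuffle of $v_1$ and $v_2$, and that $c(H_1H_2)$ is a positive integer multiple of $c(H_1)c(H_2)$. So $\mathfrak p$ is prime. Moreover $c(H^2)>0$, and positivity of $c$ is preserved under sums. Thus $\sum H_a^2\in\mathfrak p$ forces every $H_a\in\mathfrak p$, which means that $\mathfrak p$ is real.

*Step 3: an invariant manifold.* Put $\mathfrak p_1=\mathfrak p\cap\mathbb R[X_\emptyset]$ and $\mathfrak p_0=\mathfrak p\cap\mathbb R[Y_\emptyset]$. By the real Nullstellensatz [4, Theorem 4.1.4], these real prime ideals are the vanishing ideals of their real zero sets $V_1$ and $V_0$.

Let $h=\dim V_0$. By [4, Proposition 3.3.2], there is a list $H$ of $m-h$ elements of $\mathfrak p_0$ whose Jacobian has a maximal minor $\mu\notin\mathfrak p_0$. Since $\mathfrak p_1$ is prime, the projection of $V_1\cap\{G\mu\ne0\}$ to $\mathbb R^m$ has vanishing ideal $\mathfrak p_0$. It therefore has dimension $h$ [4, Section 2.8].

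Consequently some cell of $V_1\cap\{G\mu\ne0\}$ projects onto a cell $C$ of dimension $h$. This cell is open in the manifold $\{H=0,\ \mu\ne0\}$. Take $I,\varphi,\psi$ from Lemma 2.3, and define $(y,z)$ by (3.3) with $\rho=1$ and $\xi_0\in\operatorname{int}K$. Up to a positive stopping time, $(y,z)\in V_1\subset\Sigma$, $G\ne0$, and $D_iy_I=f_{i,I}$.

Since $\mathcal D_iH$ and $Y_i-f_i$ belong to $\mathfrak p$, we have on $V_1$

$$H'(y)f_i+\frac12\delta_{i0}\sum_{a=1}^dH''(y)(f_a,f_a)=0.$$

Since $H(y)=0$ along the process, the $D_iy$ satisfy the same equations. Finally, $\ker H'(y)$ is the tangent space of $C$, so a vector in it with zero $I$-components is zero. This gives $D_iy=f_i$, first for $i\ge1$ and then for $i=0$. $\square$

The next result shows that the set $\mathcal X$ cannot be removed from the effective part of Theorem 3.2. Encoding Diophantine problems in singular differential equations is a classical device; see [6].

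**Proposition 4.1.** *No algorithm decides whether a given polynomial system over $\mathbb Q$, without control, has a local solution with $y(0)=0$.*

**Proof.** Let $p\in\mathbb Z[a_1,\dots,a_q]$. Consider real unknowns $\theta,\alpha_k$ and complex unknowns $P,Q_k$, $1\le k\le q$, all starting at zero, with

$$d\theta=dt,\quad d\alpha_k=a_k\,dt,\quad dP=\dot P\,dt,\quad dQ_k=\dot Q_k\,dt.$$

The algebraic variables $a_k,\dot P,\dot Q_k$ are subject to

$$\theta a_k=\alpha_k,\quad\theta\dot P=(1+\mathrm i)P,\quad\theta\dot Q_k=(1+\mathrm ia_k)Q_k,$$

$$|P|^2=\theta^2,\quad|\theta-Q_k|^2\le a_k^2|\theta-P|^2,\quad p(a)=0.$$

Slack variables turn the inequalities into equations.

Along a solution path, $\theta=t$ and each $a_k$ is a.e. constant. Also $P=ct^{1+\mathrm i}$ with $|c|=1$, and $Q_k=c_kt^{1+\mathrm ia_k}$. We have $P=t$ along a geometric sequence of times with ratio $e^{-2\pi}$. By continuity, the inequality forces $Q_k=t$ at those times, so $a_k\in\mathbb Z$.

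Conversely, an integer zero of $p$ gives a Lipschitz solution with $c=c_k=1$, because $|1-\zeta^a|\le|a||1-\zeta|$ for $|\zeta|=1$ and $a\in\mathbb Z$. The existence of integer zeros is undecidable [12]. $\square$

## 5 The well-posedness of linear singular SDE with differentiable controls

Consider on $[0,T]$ the system

$$E\,dx=\sum_{i=0}^d(A_ix+B_iu)\,dW^i,\qquad E,A_i\in\mathbb R^{l\times n},\quad B_i\in\mathbb R^{l\times r}.\tag{5.1}$$

Let $\iota_i$ embed $\mathbb R^l$ as the $i$th factor of $(\mathbb R^l)^{d+1}$. Put $\mathbf A=\sum\iota_iA_i$, $\mathbf B=\sum\iota_iB_i$ and $\mathbf D=\sum\iota_iD_i$. Write $L^2$ for the square integrable progressive processes on $[0,T]$.

A *solution* is an $x\in L^2$ such that $Ex$ agrees a.e. with an Itô process $y$ satisfying $\mathbf Dy=\mathbf Ax+\mathbf Bu$. Let $\mathcal H^k$ consist of the controls for which $D_wu$ is an Itô process when $|w|<k$ and belongs to $L^2$ when $|w|\le k$. Thus $\mathcal H^0=L^2$. Put $\mathcal H^\infty=\bigcap_k\mathcal H^k$.

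As in [11], the subspaces

$$\mathcal V_0=\mathbb R^n,\qquad\mathcal V_{q+1}=\{x\in\mathcal V_q:\mathbf Ax\in(E\mathcal V_q)^{d+1}\}$$

decrease to the largest subspace $\mathcal V$ with $A_i\mathcal V\subset E\mathcal V$ for all $i$. We introduce a second sequence, which plays the role of the second Wong sequence in [3]:

$$\mathcal G_{-1}=(E\mathcal V)^{d+1},\qquad\mathcal W_k=\{x:\iota_iEx\in\mathcal G_{k-1}\text{ for all }i\},\qquad\mathcal G_k=\mathcal G_{-1}+\mathbf A\mathcal W_k.$$

These spaces increase, and $\mathcal W_0=\mathcal V+\ker E$. They are therefore constant for $k\ge m$, and we write $\mathcal G_\infty=\mathcal G_m$.

For a finite sum $L(D)=\sum L_wD_w$ with $L_w\in\mathbb R^{n\times r}$, define $R(D)=\mathbf AL(D)+\mathbf B-\mathbf DEL(D)$. Its coefficients are

$$R_\emptyset=\mathbf AL_\emptyset+\mathbf B,\qquad R_{iw}=\mathbf AL_{iw}-\iota_iEL_w.\tag{5.2}$$

The substitution $\tilde x=x-L(D)u$ turns (5.1) into

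$$\mathbf DE\tilde x=\mathbf A\tilde x+R(D)u.\tag{5.3}$$

**Lemma 5.1.** *There is an operator $L(D)$ with the following property. If $x$ solves (5.1) on a deterministic interval on which $u$ is smooth, then $\tilde x\in\mathcal V$ and $R(D)u\in\mathcal G_{-1}$ a.e. on that interval.*

**Proof.** Start with $L=0$, and suppose that $L$ has been found with $\tilde x\in\mathcal V_q$. Let $\Pi$ be the quotient map modulo $(E\mathcal V_q)^{d+1}$, and let $\Lambda$ be the restriction of $\Pi\mathbf A$ to $\mathcal V_q$. By (5.3), $\Lambda\tilde x=-\Pi R(D)u$.

Choose a linear map $\Lambda^-$ with $\Lambda\Lambda^-\Lambda=\Lambda$. Then $\tilde x+\Lambda^-\Pi R(D)u\in\ker\Lambda=\mathcal V_{q+1}$. Replace $L$ by $L-\Lambda^-\Pi R$ and continue. Once $\tilde x\in\mathcal V$, equation (5.3) gives the second assertion. $\square$

**Theorem 5.1.** *Let $k\in\{0,1,\dots,\infty\}$. System (5.1) has a solution, with some initial value, for every $u\in\mathcal H^k$ if and only if*

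$$\operatorname{im}\mathbf B\subset\mathcal G_k.$$

*In that case all solutions are given by (5.4) below. They are determined by $u$ and $y(0)$ if and only if $\mathcal V\cap\ker E=\{0\}$.*

The uniqueness condition is that of [11].

**Proof.** *Necessity.* Take $L$ from Lemma 5.1. Apply the lemma to $u=e\mathcal I_w$, $e\in\mathbb R^r$, and let $t\downarrow0$. This gives $\operatorname{im}R_w\subset\mathcal G_{-1}$ for all $w$.

By (5.2), if $\operatorname{im}L_{iw}\subset\mathcal W_q$ for all $i$, then $\operatorname{im}L_w\subset\mathcal W_{q+1}$. Suppose that $\operatorname{im}L_w\subset\mathcal W_0$ for all words of some length $\nu$. Downward induction gives $\operatorname{im}L_\emptyset\subset\mathcal W_\nu$, and hence $\operatorname{im}\mathbf B\subset\mathcal G_\nu$. The supposition holds for large $\nu$, which settles the case $k=\infty$.

For finite $k$, let $|w|=k$ and $s=T/2$. Let $u$ vanish before $s$ and equal $e$ times the integral $\mathcal I_w$ started at $s$ afterwards. Then $u\in\mathcal H^k$. Lemma 5.1 gives $y\in E\mathcal V$ before $s$, and $y-EL(D)u\in E\mathcal V$ after $s$. Continuity of $y$ at $s$ yields $EL_we\in E\mathcal V$. So the supposition holds with $\nu=k$.

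*Sufficiency.* We may assume that $k$ is finite. Choose $L_\emptyset$ with image in $\mathcal W_k$ such that $\operatorname{im}R_\emptyset\subset\mathcal G_{-1}$.

If $|w|<k$ and $L_w$ has image in $\mathcal W_{k-|w|}$, then $\iota_iEL_w$ has image in $\mathcal G_{k-|w|-1}$. We can therefore choose $L_{iw}$ with image in $\mathcal W_{k-|w|-1}$ such that $\operatorname{im}R_{iw}\subset\mathcal G_{-1}$. Since $\mathbf A\mathcal V\subset\mathcal G_{-1}$, the matrices with $|w|=k$ can be taken with image in $\ker E$. Put $L_w=0$ for longer words.

Now $R(D)$ has order at most $k$, and $EL(D)u$ is an Itô process for $u\in\mathcal H^k$. Write $R(D)u=(g_0,\dots,g_d)$, with $g_i\in E\mathcal V$. Induction on $q$ in (5.3) shows that every solution has $\tilde x\in\mathcal V_q$ for all $q$. Let $P:E\mathcal V\to\mathcal V$ be a right inverse of $E$. The solutions are then exactly

$$x=\sum_{|w|\le k}L_wD_wu+P\eta+v,\qquad d\eta=\sum_{i=0}^d\big[A_i(P\eta+v)+g_i\big]\,dW^i.\tag{5.4}$$

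Here $\eta(0)\in E\mathcal V$ is $\mathcal F_0$-measurable and square integrable, and $v\in L^2$ is arbitrary with values in $\mathcal V\cap\ker E$. The equation for $\eta$ is a normal linear SDE in $E\mathcal V$, so both assertions follow. $\square$

**Corollary 5.1.** *Suppose that $A_1=0$, or that $\lambda E-A_0$ is injective for some real $\lambda$. If (5.1) is solvable for every $u\in\mathcal H^\infty$, then it is solvable for every $u\in L^2$.*

**Proof.** It suffices to show that $\mathcal W_1=\mathcal W_0$. Let $x\in\mathcal W_1$. Since $\iota_1Ex\in\mathcal G_0$, there is $v\in\ker E$ with $A_0v\in E\mathcal V$ and $Ex-A_1v\in E\mathcal V$. If $A_1=0$, we are done.

Otherwise $\lambda E-A_0$ maps $\mathcal V+\mathbb Rv$ injectively into $E(\mathcal V+\mathbb Rv)$. By dimension, $E$ is injective on $\mathcal V+\mathbb Rv$. Hence $v=0$ and $Ex\in E\mathcal V$. $\square$

**Remark 5.1.** In [10, Remark 3.3], the gap between the stochastic and the deterministic conditions is attributed to the larger class of controls. Corollary 5.1 shows that the gap remains for smooth Itô controls. In particular, a square system can require derivatives of the control only if its drift pencil is *singular*.

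The role of a regular pencil is taken by the following notion. Call $(E,A_0,\dots,A_d)$ *Itô regular* if, for $\mathbf B$ the identity, (5.1) is solvable for every $u\in\mathcal H^\infty$ and solutions are determined by $u$ and $y(0)$.

**Theorem 5.2.** *The tuple $(E,A_0,\dots,A_d)$ is Itô regular if and only if there are invertible matrices $M_1,M_2$ such that*

$$M_1EM_2=\begin{pmatrix}I_h&0\\0&(N_0\ \cdots\ N_d)\end{pmatrix},\qquad M_1A_iM_2=\begin{pmatrix}A_i'&A_i''\\0&\pi_i\end{pmatrix}.\tag{5.5}$$

*Here $\pi_i:(\mathbb R^g)^{d+1}\to\mathbb R^g$ is the $i$th projection, and all sufficiently long products of $N_0,\dots,N_d\in\mathbb R^{g\times g}$ vanish. In particular $n-l=dg$, so a square tuple is Itô regular only if $E$ is invertible.*

**Proof.** By Theorem 5.1, Itô regularity means that $E$ is injective on $\mathcal V$ and that $\mathcal G_\infty$ is the whole space.

Assume this. The map $\mathbb R^n/\mathcal V\to(\mathbb R^l/E\mathcal V)^{d+1}$ induced by $\mathbf A$ is onto, and it is injective by the maximality of $\mathcal V$. Use it to define coordinates, and clear the upper right block of $E$ by column operations. This gives (5.5) with $\mathcal V=\mathbb R^h\times\{0\}$, apart from the condition on products.

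Now take any tuple of the form (5.5) with $\mathcal V=\mathbb R^h\times\{0\}$. Let $\mathcal Y_k$ be the common kernel of all products of $k$ matrices $N_i$, with $\mathcal Y_0=\{0\}$. By induction, each of $\mathcal W_k$ and $\mathcal G_k$ consists of the vectors whose lower components $(p_0,\dots,p_d)$ satisfy $\sum N_ip_i\in\mathcal Y_k$. So $\mathcal G_k$ is the whole space exactly when all products of length $k+1$ vanish. This proves necessity.

For sufficiency, it remains to check that $\mathcal V=\mathbb R^h\times\{0\}$ when long products vanish. The inclusion $\supset$ is clear. Let $\mathcal Y$ be the space of lower components of $E\mathcal V$. Each $(x',p)\in\mathcal V$ has all $p_i\in\mathcal Y$, so $\mathcal Y\subset\sum N_i\mathcal Y$. Iteration gives $\mathcal Y=\{0\}$, and then $p=0$. $\square$

## 6 Examples

In this section $d=1$.

**Example 6.1.** Let $y,z\in\mathbb R^2$ and

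$$dy=z\,dW,\qquad|y|^2=u>0.$$

The tangency equations are $2y\cdot z=D_1u$ and $|z|^2=D_0u$. Put $\delta=4uD_0u-(D_1u)^2$ and $y^\perp=(-y_2,y_1)$. Then

$$z=\frac{(D_1u)\,y\pm\sqrt\delta\,y^\perp}{2u}.$$

Elimination of the state thus leaves the inequality $\delta\ge0$. For $|y(0)|^2=u(0)>0$, there is no local solution if $\delta(0)<0$, and there are several if $\delta(0)>0$. Without noise, the system would be solvable only for constant $u$.

**Example 6.2.** Consider a pendulum with $q,p\in\mathbb R^2$, a constant force $\gamma$ and a constant noise direction $b\ne0$:

$$dq=p\,dt,\qquad dp=(\gamma-z_0q)\,dt+(b-z_1q)\,dW,\qquad|q|^2=1.$$

The reduction gives $q\cdot p=0$, and then $z_0=|p|^2+q\cdot\gamma$ and $z_1=q\cdot b$. So there is a unique local solution from each point with $|q|=1$ and $q\cdot p=0$.

If only the classical multiplier $z_0$ is allowed, that is, $z_1=0$, we obtain successively $q\cdot b=0$, $p\cdot b=0$ and $|b|^2=0$. This is a contradiction of the kind in Theorem 4.3, and no weak solution exists.

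**Example 6.3.** Let $dy=z_0\,dt+z_1\,dW$, with

$$\Sigma=\{y>0,\ z=(0,1)\}\cup\{y=0,\ z=(1,0)\}.$$

Tangency to $\{y=0\}$ requires $z=0$, so all carriers lie in $\{y>0\}$. Nevertheless, sticky reflecting Brownian motion solves the system from the exceptional point $y(0)=0$. It spends a positive amount of time at zero, and it is not a strong solution [8]. Hence the open dense set of times in Theorem 3.1(2) need not have full measure.

**Example 6.4.** In Example 1.1 we have $l=2$, $n=3$ and $\mathcal V=\{0\}$. Moreover,

$$\mathcal G_0=\operatorname{span}\{\iota_0e_1,\iota_1e_1\},\qquad\mathcal G_1=\mathcal G_0+\mathbb R\,\iota_0e_2,\qquad\mathbf B=-\iota_0e_2.$$

By Theorem 5.1, exactly one Itô derivative of the control is needed.

## 7 Conclusions

A stochastic singular system with definable coefficients and a smooth control reduces, whatever its index, to finitely many normal systems. The reduction settles local existence and uniqueness outside an exceptional set, and it yields an elimination theory for Itô equations. For linear systems with constant coefficients, the criteria are global and have no exceptions.

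The nonlinear results are local in time, and the algorithms rely on cell decomposition, so we make no claim about their efficiency. Proposition 4.1 and Example 6.3 show that continuation through the exceptional set needs further assumptions on the system.
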